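# Dynamic Batch Learning in Sparse Linear Contextual Bandits: Each Arm Costs One Batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of sparse linear contextual bandits with a known log-concave context law, when rewards are observed in $M$ batches whose sizes may depend on the data. With $K$ arms, dimension $d$, sparsity $s$ and horizon $T$, it equals

$$\sqrt{sT}\cdot\max\Big\{1,\ \frac{T/s}{\Gamma^{\,2^{(M-K)_+}-1}}\Big\}^{\frac1{2(2^M-1)}},\qquad \Gamma=\max\{1,s^2/d\},$$

up to logarithms and factors depending only on $K$ and $M$. The formula holds for both shared and arm-specific parameters, and it needs no covariate diversity condition. It reduces to the rate of Ren and Zhou (2024) when $K\ge M$ or $s\le\sqrt d$. Otherwise, dynamic grids improve on static grids, and a constant number of batches can replace the usual $\log\log T$. For example, when $s=d=T^\alpha$, exactly $K+\lceil\log_2(1/\alpha)\rceil$ batches are necessary and sufficient for the fully online regret $\tilde O(\sqrt{dT})$.

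## 1 Introduction

Personalized decisions are often made in phases. A clinical trial treats a cohort, waits for the outcomes, and then plans the next cohort. A marketing campaign does the same with waves of offers. Each individual may have many features, but there are only a few phases. The planner therefore needs to know how many phases to budget for, and whether the size of each phase should depend on earlier outcomes.

Ren and Zhou (2024) formalized these questions as dynamic batch learning in high-dimensional sparse linear contextual bandits. Under a covariate diversity condition, they showed that a greedy LASSO policy on a grid fixed in advance has regret of order

$$\Psi_{\rm st}=\sqrt{sT}\,(T/s)^{\frac1{2(2^M-1)}},$$

up to logarithms. They also proved a matching lower bound for dynamic grids. In the worst case, then, about $\log\log(T/s)$ batches are needed to match online learning, and dynamic grids give no advantage.

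Their hard instance has $2^M$ arms, so a four-phase trial needs sixteen treatments to fit it. The motivating applications often have two or three. This leaves the minimax regret undetermined when arms are few, even for standard Gaussian covariates with one parameter vector per treatment. We determine it, and find that the number of arms enters the exponent.

### 1.1 Main Results

Let $\Gamma=\max\{1,s^2/d\}$ and

$$\Psi=\sqrt{sT}\cdot\max\Big\{1,\ \frac{T/s}{\Gamma^{\,2^{(M-K)_+}-1}}\Big\}^{\frac1{2(2^M-1)}}.\tag{1}$$

Theorem 1 shows that every dynamic algorithm has regret $\Omega(2^{-\min\{K,M\}}M^{-2}\Psi)$ on an instance with Gaussian contexts and standard normal noise. Theorem 2 gives an algorithm with regret $\tilde O(MK^5\Psi)$ for every known log-concave context law. The arms may be arbitrarily correlated, the covariance may be singular, and the noise may be sub-exponential.

The two theorems have three consequences.

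1. **The static rate is optimal if $K\ge M$.** The lower bound of Ren and Zhou holds with $M$ arms in place of $2^M$. For jointly Gaussian contexts, it can fail with $M-1$ arms.
2. **The static rate is optimal if $s\le\sqrt d$.** This holds even with two arms.
3. **Otherwise, dynamic grids improve the rate.** Let $s$ and $d$ be powers of $T$ with $\sqrt d\ll s\ll T$. The smallest number of batches that gives regret $\tilde O(\sqrt{sT})$ is then exactly

$$K+\Big\lceil\log_2\frac{\log(sT/d)}{\log(s^2/d)}\Big\rceil .$$

Here is the reason. After $n$ observations, an estimated policy loses at most about $\sqrt{s/n}$ per round. It loses this much only when two arms are at distance about $\sqrt{s/n}$. Distances between arms can be measured down to $(\sqrt d/n)^{1/2}$, which is finer when $s>\sqrt d$. So the data either certify that a longer batch is safe, or reveal a distance that prevents it. We show that each scale of distance can slow the algorithm only once, and that $K$ arms have at most $K-1$ scales.

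### 1.2 Managerial Insights

Consider four phases and a dense model, $s=d\le T$. The minimax rates are as follows.

| Setting | Minimax rate | Online rate is reached when |
|---|---|---|
| Two arms | $\sqrt{dT}\max\{1,T/d^4\}^{1/30}$ | $d\ge T^{1/4}$ |
| Three arms | $\sqrt{dT}\max\{1,T/d^2\}^{1/30}$ | $d\ge T^{1/2}$ |
| Four or more arms, or a static grid | $\sqrt{dT}\,(T/d)^{1/30}$ | $d\approx T$ |

Flexible phase sizes improve the worst-case rate only if there are more phases than treatments. In the regime where they help, each added treatment requires one more phase to keep online performance. These are statements about rates, and our constants are not tuned for practice.

### 1.3 Other Related Work

Perchet et al. (2016) and Gao et al. (2019) established the $\log\log T$ batch complexity of multi-armed bandits, the latter for dynamic grids. Han et al. (2020) characterized static grids for independent Gaussian contexts in low dimension. Ruan et al. (2021) and Zhang, Ji and Zhou (2025) treated arbitrary context laws. Simchi-Levi and Xu (2022) treated general reward classes without a diversity condition. Ma et al. (2026) showed that dynamic grids give essentially no minimax gain for kernelized bandits. Ren, Jin and Xu (2024) obtained asymptotic optimality on a fixed linear bandit with three batches in expectation. Our guarantees are worst-case and obey a hard limit on the number of batches.

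It is well known that signal strength is easier to estimate than the signal itself (Ingster et al., 2010; Dicker, 2014; Kong and Valiant, 2018). Kong et al. (2020) used this fact to estimate the optimal value of a Gaussian contextual bandit, and Foster et al. (2019) used it for model selection. Our distance estimator is a variant of theirs. Zhang, Hadiji and Combes (2025) estimate a parameter norm to decide how long to explore in linear bandits on ellipsoids, without a batch limit.

Our lower bound borrows the events that locate an overlong batch from Gao et al. (2019), the use of a multiscale prior from Ren and Zhou (2024), and a variance-matching calculation from the detection literature (Ingster et al., 2010; Verzelen, 2012).

## 2 Problem Formulation

Write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The restriction of a vector $x$ to a set of coordinates $I$ is $x(I)$. For a probability measure $\nu$, let $\|f\|_\nu=(\mathbb E_\nu f^2)^{1/2}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Throughout, $K\ge2$, $2\le M\le T$ and $1\le s\le\min\{d,T\}$.

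### 2.1 Sparse Linear Contextual Bandits

We use the two models of Ren and Zhou (2024).

- **Model-C.** In round $t$, the learner sees $X_t=(x_{t,1},\dots,x_{t,K})\in(\mathbb R^d)^K$, picks an arm $a_t$, and earns $r_t=x_{t,a_t}^\top\theta+\xi_t$.
- **Model-P.** The learner sees $X_t=x_t\in\mathbb R^d$, picks $a_t$, and earns $r_t=x_t^\top\theta_{a_t}+\xi_t$.

In both models the contexts are i.i.d. with law $P$. Let $\mu_a(X)$ be the mean reward of arm $a$, and let $a^*(X)$ be the optimal arm of lowest index. Put

$$\mathrm{gap}_a=\mu_{a^*}-\mu_a,\qquad Z_{ab}=\mu_a-\mu_b.$$

### 2.2 Assumptions

**Assumption 1 (Contexts).** The law $P$ is log-concave and known to the learner. It may be supported on an affine subspace.

**Assumption 2 (Parameters).** Each parameter vector has at most $s$ nonzero entries, $s$ is known, and $\|\mu_a\|_P\le1$ for all $a$.

**Assumption 3 (Noise).** The $\xi_t$ are i.i.d., centered, independent of the contexts, and satisfy $\mathbb Ee^{|\xi_t|}\le4$.

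Assumption 1 covers every jointly Gaussian law and the uniform law on every convex body. Assumption 3 covers 1-sub-Gaussian noise. Assumption 2 gives $\|\max_a\mathrm{gap}_a\|_P\le2\sqrt K$.

### 2.3 Dynamic Batch Learning

An algorithm produces a grid $0=t_0\le t_1\le\dots\le t_M=T$. It chooses $t_m$ at the end of round $t_{m-1}$, and it sees the rewards of batch $(t_{m-1},t_m]$ only after round $t_m$. Actions may depend on all contexts seen so far, on the revealed rewards, and on a random seed. The algorithm is *static* if its grid depends only on the seed. Its regret is $R_T=\sum_{t\le T}\mathrm{gap}_{a_t}(X_t)$.

Both of our bounds reduce to one recursion. Define

$$\tau=\min\{s,\sqrt d\},\qquad J=\min\{K,M\}-1,\qquad H=M-J.$$

Let $B_0$ be the right side of (1) with the maximum replaced by its second argument. Then $\Psi=\max\{\sqrt{sT},B_0\}$.

**Lemma 1.** *Let $T_1=B$ and $T_m=B\sqrt{T_{m-1}/\kappa_m}$, where $\kappa_2,\dots,\kappa_M\in\{\tau,s\}$.*

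*(a) If $B=B_0$, $\kappa_m=\tau$ for $m\le H$, and $\kappa_m=s$ for $m>H$, then $T_M=T$. The same holds if $B=\Psi_{\rm st}$ and all $\kappa_m=s$.*

*(b) If $B\ge B_0$ and $\kappa_m=\tau$ for all but at most $J$ indices, then $T_M\ge T$.*

*Proof.* Unrolling the recursion gives $T_M=B^{2-2^{1-M}}\prod_{m=2}^M\kappa_m^{-2^{m-M-1}}$. Since $s/\tau=\sqrt\Gamma$, the first choice in (a) gives

$$T_M=B^{2-2^{1-M}}\,s^{-1+2^{1-M}}\,\Gamma^{2^{-M}(2^{H-1}-1)}.$$

As $H-1=(M-K)_+$, this equals $T$ at $B=B_0$. The second choice is the same calculation with $\Gamma$ replaced by $1$. For (b), the weights $2^{m-M-1}$ increase with $m$, so $T_M$ is smallest when the last $J$ indices have $\kappa_m=s$. ∎

## 3 Fundamental Limits: Regret Lower Bound

**Theorem 1.** *Suppose $s\ge2M$ and the noise is standard normal. Under Model-C there is a jointly Gaussian context law, with $x_{t,a}\sim\mathcal N(0,I_d)$ for each $a$, for which every dynamic algorithm satisfies*

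$$\sup_{\|\theta\|_2\le1,\ \|\theta\|_0\le s}\mathbb E_\theta R_T\ \ge\ c\,2^{-J}M^{-2}\,\Psi .$$

*Every static algorithm satisfies the same bound with $\Psi_{\rm st}$ in place of $\Psi$. Both statements also hold under Model-P with $x_t\sim\mathcal N(0,I_d)$.*

**Proof outline.** The parameter is a sum of $M$ independent levels. Level $m$ is meant to penalize an overlong $m$-th batch. Each of the last $J$ levels gets its own arm. There are no arms left for the first $H$ levels, so we hide them in coordinates that affect all arms equally. If one of the first $H$ batches is too long, we move its level to coordinates that distinguish the arms. This works provided that the learner cannot detect the move.

### 3.1 Construction of the prior

Let $k=\lfloor s/(2M)\rfloor$ and $p=\lfloor d/(2Mk)\rfloor$. Then $k\ge s/(4M)$ and $kp\ge d/(4M)$. Choose disjoint blocks $I_m^+,I_m^-\subset[d]$, for $m\in[M]$, each of size $kp$.

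Label the arms $0,\dots,K-1$. Draw $x_t\sim\mathcal N(0,I_d)$ and set $x_{t,a}=D_ax_t$, where $D_a$ changes the signs of the coordinates in $F_a$. Here

$$F_1=I_1^-\cup\dots\cup I_{H+1}^-,\qquad F_j=I_{H+j}^-\quad(2\le j\le J),$$

and all other $F_a$ are empty. This is also a Model-P instance, with $\theta_a=D_a\theta$, so one proof covers both models.

Put $\eta=1/(17M^2)$ and fix $\Delta_1,\dots,\Delta_M\in[0,\sqrt\eta]$. Draw independent vectors $v_m\in\mathbb R^{kp}$ as follows. Split the coordinates into $k$ groups of size $p$. Independently in each group, give one uniformly chosen coordinate the value $\pm\Delta_m/\sqrt k$, with a uniform sign. All other coordinates are zero.

Under the prior $Q_0$, the parameter $\theta$ carries $v_m$ on $I_m^+$ for $m\le H$ and on $I_m^-$ for $m>H$. It vanishes elsewhere. For $m\le H$, the prior $Q_m$ is the same, except that $v_m$ is moved to $I_m^-$. For $m>H$, put $Q_m=Q_0$. Always $\|\theta\|_0\le s$ and $\|\theta\|_2^2\le M\eta\le1$. We also write $Q_m$ for the law of the whole interaction.

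Whatever arms are played, the data on one level form an ordinary regression sample. To see this, fix $m$, and let $z_u$ be the restriction of $x_u$ to the block carrying $v_m$. Let $\varsigma_u=-1$ if arm $a_u$ flips that block, and $\varsigma_u=1$ otherwise. Then

$$r_u=\varsigma_uy_u+(\text{contribution of the other levels}),\qquad y_u=z_u^\top v_m+\varsigma_u\xi_u.\tag{2}$$

The sign $\varsigma_u$ is fixed before the symmetric noise $\xi_u$ is drawn. Hence the variables $\varsigma_u\xi_u$ are i.i.d. standard normal, independent of $\theta$, the contexts and the seed.

### 3.2 A level that has not been learned causes regret

**Lemma 2.** *Fix $m$ with $\Delta_m>0$. If $m\le H$, assume $\Delta_{H+1}\le\Delta_m$. Let $n<t\le T$ with $n\Delta_m^2\le\eta s$. Let $A$ be an event determined by the seed and the first $n$ rounds, on which no later reward is available in round $t$. If $Q_m(A)\ge1/(2M)$, then*

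$$\mathbb E_{Q_m}\big[\mathbf 1_A\,\mathrm{gap}_{a_t}(X_t)\big]\ge c\,2^{-J}\Delta_m/M .$$

*Proof.* Let $j$ be the arm that flips $I_m^-$. The advantage of arm $i\in[J]$ over arm $0$ is $g_i=-2x_t(F_i)^\top\theta(F_i)$. Let $\mathcal E=\{g_i\le0\text{ for all }i\in[J]\setminus\{j\}\}$. Then

$$\mathrm{gap}_{a_t}(X_t)\ge\mathbf 1_{\mathcal E}\big[(g_j)_+-g_j\mathbf 1\{a_t=j\}\big].$$

Let $\mathcal G$ be generated by the seed, the other levels, the support of $v_m$, the contexts $x_1,\dots,x_t$, and $y_1,\dots,y_n$. By (2), the events $A$, $\mathcal E$ and $A\cap\{a_t=j\}$ belong to $\mathcal G$.

Put $w=\theta(F_j)$, $\bar w=\mathbb E[w\mid\mathcal G]$ and $\bar v=\mathbb E[v_m\mid\mathcal G]$. These conditional means do not depend on $x_t$. Conditioning on $\mathcal G$ gives

$$\mathbb E\big[\mathbf 1_{A\cap\mathcal E}\,g_j\mathbf 1\{a_t=j\}\big]\le\mathbb E\big[\mathbf 1_{A\cap\mathcal E}\,(-2x_t(F_j)^\top\bar w)_+\big].$$

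The vector $w$ contains $v_m$, together with $v_{H+1}$ when $m\le H$. So $\|w\|_2$ is deterministic, and $\|\bar w\|_2\le\|w\|_2\le\sqrt2\Delta_m$.

Now integrate over $x_t$. The event $\mathcal E$ involves only coordinates outside $F_j$, and it has conditional probability at least $2^{1-J}$. Using $\|w\|_2^2-\|\bar w\|_2^2=\Delta_m^2-\|\bar v\|_2^2$, we obtain

$$\mathbb E[\mathbf 1_A\,\mathrm{gap}_{a_t}]\ge2^{1-J}\sqrt{\tfrac2\pi}\;\mathbb E\big[\mathbf 1_A(\|w\|_2-\|\bar w\|_2)\big]\ge\frac{2^{-J}}{\sqrt\pi}\cdot\frac{\Delta_m^2Q_m(A)-\mathbb E\|\bar v\|_2^2}{\Delta_m}.\tag{3}$$

Let $\omega\in\{\pm1\}^k$ be the signs of $v_m$. Comparing the conditional law of $(y_u)_{u\le n}$ with $\mathcal N(0,I_n)$ bounds the mutual information: $I(\omega;\mathcal G)\le n\Delta_m^2/2$. Pinsker's inequality and the independence of the signs give

$$\mathbb E\|\bar v\|_2^2\le\frac{2\Delta_m^2}k\sum_{i\le k}I(\omega_i;\mathcal G)\le\frac{2\Delta_m^2}kI(\omega;\mathcal G)\le\frac{n\Delta_m^4}k\le\frac{\Delta_m^2}{4M}.$$

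Substituting this in (3) proves the lemma. ∎

### 3.3 A hidden level can be moved without detection

**Lemma 3.** *Let $m\le H$ and $n\Delta_m^2\le\eta\tau$. If $A$ is determined by the seed and the first $n$ rounds, then $|Q_m(A)-Q_0(A)|\le1/(2M)$.*

*Proof.* We may assume $n\ge1$. Let $\mathbb P_1$ be the law of $(z_u,y_u)_{u\le n}$, which is the same under $Q_0$ and $Q_m$. Let $\mathbb P_0$ be the law in which the $y_u$ are instead i.i.d. $\mathcal N(0,1+\Delta_m^2)$, independent of the $z_u$.

Under either prior, (2) expresses the first $n$ rounds as a function of this sample and of variables independent of it. Replacing $\mathbb P_1$ by $\mathbb P_0$ produces the same experiment in both cases: level $m$ is absent and the noise is $\mathcal N(0,1+\Delta_m^2)$. Hence

$$|Q_m(A)-Q_0(A)|\le2\,\mathrm{TV}(\mathbb P_1,\mathbb P_0)\le\sqrt{\chi^2(\mathbb P_1\|\mathbb P_0)}.$$

Rescale $y_u$ to have unit variance. Given $v_m=v$, one observation has law $\mathcal N(0,I+A_v)$, where

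$$A_v=\frac1{\sqrt{1+\Delta_m^2}}\begin{pmatrix}0&v\\v^\top&0\end{pmatrix}.$$

Let $v,v'$ be independent copies of $v_m$, and put $Y=v^\top v'/(1+\Delta_m^2)$. Then $\det(I-A_vA_{v'})=(1-Y)^2$. By Fact A.3, $1+\chi^2=\mathbb E(1-Y)^{-n}$.

The variable $Y$ is symmetric and $|Y|\le1/2$. In this range, $-\log(1-Y)\le Y+Y^2$ and $e^{Y^2}\le\cosh(2Y)$. Also $\cosh a\cosh b\le\cosh(a+b)$ when $ab\ge0$. Therefore

$$1+\chi^2\le\mathbb E\big[e^{nY^2}\cosh(nY)\big]\le\mathbb E\cosh(3nY)=\Big(1+\frac{\cosh\lambda-1}p\Big)^k,\qquad\lambda=\frac{3n\Delta_m^2}{k(1+\Delta_m^2)}.$$

Since $\tau\le s$, we have $\lambda\le12M\eta\le1$, so $\cosh\lambda-1\le\lambda^2$. Since $\tau\le\sqrt d$,

$$1+\chi^2\le\exp\Big(\frac{9n^2\Delta_m^4}{kp}\Big)\le\exp(36M\eta^2)\le1+\frac1{4M^2}.\qquad∎$$

### 3.4 Proof of Theorem 1

*The online term.* Take $\Delta_M=\sqrt{\eta s/T}$ and set the other levels to zero. Apply Lemma 2 to level $M$ in every round $t$, with $n=t-1$ and $A$ the sure event. This gives regret at least $c\,2^{-J}M^{-2}\sqrt{sT}$.

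*Dynamic grids.* By the previous step, we may assume $\Psi=B_0\ge\sqrt{2sT}$. Let $B=B_0$ and $T_0=0$, and take $T_m,\kappa_m$ from the first case of Lemma 1(a).

For $m\ge2$ we have $T_{m-1}=\kappa_mT_m^2/B^2\le T_m^2/(2T)$. Backward induction from $T_M=T$ gives $T_{m-1}\le T_m/2$. As $T_1\ge4$, each interval $(T_{m-1},T_m]$ contains at least $T_m/4$ integers.

Set $\Delta_m=\sqrt\eta\,B/T_m$. These numbers decrease from $\sqrt\eta$, and $T_{m-1}\Delta_m^2=\eta\kappa_m$ for $m\ge2$. Define

$$A_m=\{t_{m-1}\le T_{m-1},\ t_m\ge T_m\}.$$

The event $A_m$ occurs for the first $m$ with $t_m\ge T_m$. So $Q_0(A_m)\ge1/M$ for some $m$. This event is determined by the seed and the first $n=\lfloor T_{m-1}\rfloor$ rounds. It follows that $Q_m(A_m)\ge1/(2M)$, by Lemma 3 if $m\le H$ and trivially otherwise.

On $A_m$, every round in $(T_{m-1},T_m]$ belongs to batch $m$. Summing Lemma 2 over these rounds gives

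$$\mathbb E_{Q_m}R_T\ge\frac{T_m}4\cdot\frac{c\,2^{-J}\Delta_m}M\ge c\,2^{-J}M^{-2}\Psi .$$

*Static grids.* Again we may assume $\Psi_{\rm st}\ge\sqrt{2sT}$. Define $T_m$ and $A_m$ with $B=\Psi_{\rm st}$ and all $\kappa_m=s$. The law of the grid does not depend on the prior, so we can first choose $m$ such that $A_m$ has probability at least $1/M$. Then take $\Delta_M=\sqrt\eta\,B/T_m$ and set the other levels to zero. Apply Lemma 2 to level $M$ and the event $A_m$, and sum as above. ∎

**Remark 1.** Gaussian marginals alone do not permit the improved rate. Use the construction with $M$ arms, but offer in each round only arm $0$ and one uniformly chosen other arm. This is a two-armed Model-C problem with standard Gaussian marginals, whose joint law is a mixture. In Lemma 2, replace $\mathcal E$ by the event that arm $j$ is offered, which has probability $1/(M-1)$. The proof then gives regret at least $cM^{-3}\Psi_{\rm st}$ for dynamic grids.

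## 4 Achievable Guarantees: Regret Upper Bound

We describe the algorithm under Model-C. Model-P is reduced to it in Section 4.2.5.

### 4.1 Tempered Pairwise Elimination

Let $L=10\log(KdT)$ and $B=C_2K^{5/2}L^{7/2}\Psi$. The universal constants $C_0,C_1,C_2$ are chosen large, in that order. Until Section 4.2.5, the generic constant $C$ does not depend on $C_2$. If $B\ge T$, any algorithm has expected regret at most $2\sqrt KB$, so we assume $B<T$.

The algorithm keeps a convex function $G_a\ge0$ of the context for each arm. It serves as a lower estimate of $\mathrm{gap}_a$. We write $G_{ab}=\max\{G_a,G_b\}$. A pair of arms is sampled with a probability that decays exponentially in $G_{ab}$. This keeps the sampled contexts log-concave.

**Algorithm 1.** Start with $G_a^0\equiv0$ and $n_1=\lceil B\rceil$. For $m=1,2,\dots$, do the following.

1. **Set temperatures.** For each pair $a<b$, let $W_{ab}$ solve
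$$W\,\mathbb E_Pe^{-G_{ab}^{m-1}/W}=B/n_m .$$
Put $q_{ab}=\mathbb E_Pe^{-G^{m-1}_{ab}/W_{ab}}$ and $d\nu_{ab}=q_{ab}^{-1}e^{-G^{m-1}_{ab}/W_{ab}}\,dP$.

2. **Run a batch of $n_m$ rounds.** Stop if round $T$ is reached. If $m=M$, continue to round $T$. In each round, draw a pair $a<b$ uniformly, and accept it with probability $e^{-G^{m-1}_{ab}(X_t)/W_{ab}}$.
   - If the pair is accepted, play $a$ or $b$ by a fair coin. Record $z=x_{t,a}-x_{t,b}$, together with $y=2r_t$ if $a$ was played and $y=-2r_t$ otherwise.
   - If it is rejected, play an arm $i$ minimizing $G_i^{m-1}(X_t)$.

3. **Estimate.** For each pair, regress $y$ on $z$ by least squares over $s$-sparse vectors, using this batch's records. Call the result $\hat\theta_{ab}$, and put
$$\hat Z_{ab}(X)=-\hat Z_{ba}(X)=(x_a-x_b)^\top\hat\theta_{ab},\qquad\epsilon_{ab}=C_1KL^{5/2}\sqrt{sW_{ab}/B}.$$
Also compute the distance estimate $\hat\sigma_{ab}$ defined in (4) below.

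4. **Update.** Set $G_a^m=\max\{G_a^{m-1},\ \max_{b\ne a}(\hat Z_{ba}-\epsilon_{ab})\}$ and $\mathcal R_{ab}=\{X:G^m_{ab}(X)\le\epsilon_{ab}\}$.

5. **Choose the next batch size.** With the convention $B/0=\infty$, set
$$\rho_m=\max_{a<b}P(\mathcal R_{ab})\min\{\epsilon_{ab},\hat\sigma_{ab}\},\qquad n_{m+1}=\min\{T,\lceil B/\rho_m\rceil\}.$$

Step 1 has a unique solution, because its left side increases continuously from $0$ to $\infty$. Apart from $Z_{ab}$ and $\hat Z_{ab}$, pair-indexed quantities are symmetric in $a$ and $b$.

To define $\hat\sigma_{ab}$, let $N$ be the number of records for the pair. Let $\Sigma=\mathbb E_{\nu_{ab}}zz^\top$, with pseudoinverse $\Sigma^\dagger$. Split the records into $2\lceil8L\rceil$ equal groups, discarding any remainder. Let $\bar w_i$ be the mean of $y(\Sigma^\dagger)^{1/2}z$ in group $i$. Let $U$ be a median of the products $\bar w_{2i-1}^\top\bar w_{2i}$, and set

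$$\hat\sigma_{ab}^2=2\big(U+C_0L^3\sqrt d/N\big)_+.\tag{4}$$

If there are fewer records than groups, use $\hat\theta_{ab}=0$ and $\hat\sigma_{ab}=\infty$.

**Theorem 2.** *Under Assumptions 1–3, in either model, Algorithm 1 uses at most $M$ batches and satisfies*

$$\mathbb ER_T\le C\,M\,\big(K\log(KdT)\big)^5\,\Psi .$$

**Corollary 1.** *Fix $K$, $M$, $0<\alpha<1$ and $\beta\ge\alpha$. Let $s=\lfloor T^\alpha\rfloor$ and $d=\lfloor T^\beta\rfloor$. In either model, regret $\tilde O(\sqrt{sT})$ is achievable for all instances satisfying Assumptions 1–3 if and only if*

$$2\alpha>\beta\qquad\text{and}\qquad M\ge K+\log_2\frac{1+\alpha-\beta}{2\alpha-\beta}.$$

*No static algorithm with a fixed number of batches achieves it.*

*Proof.* The ratio $\Psi/\sqrt{sT}$ is bounded if $1-\alpha\le(2\alpha-\beta)_+(2^{(M-K)_+}-1)$. Otherwise it grows as a power of $T$. The ratio $\Psi_{\rm st}/\sqrt{sT}$ always grows as a power of $T$. Apply Theorems 1 and 2. ∎

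### 4.2 Regret Analysis

We begin with deterministic facts. Since $W_{ab}\ge B/n_m\ge B/T$, a large $C_2$ ensures $\epsilon_{ab}\le W_{ab}/3$. On $\mathcal R_{ab}$ we thus have $G_{ab}^{m-1}\le G_{ab}^m\le W_{ab}$, and so

$$P(\mathcal R_{ab})\le3q_{ab}.\tag{5}$$

Using $q_{ab}W_{ab}=B/n_m$, we get

$$\rho_m\le\max_{a<b}3q_{ab}\epsilon_{ab}\le\min\big\{B/n_m,\ 3C_1KL^{5/2}\sqrt{s/n_m}\big\}.\tag{6}$$

In particular, the $n_m$ are nondecreasing.

#### 4.2.1 Extrapolating from the sampled contexts

The constant $c_0\ge1$ comes from Fact A.1. Part (a) of the next lemma takes the place of a diversity condition. It bounds a linear function on almost all contexts in terms of its size on the sampled ones.

**Lemma 4.** *Let $G\ge0$ be convex and $W>0$. Put $q=\mathbb E_Pe^{-G/W}$ and $d\nu=q^{-1}e^{-G/W}dP$. For every linear function $f$:*

*(a) $P\big(|f|>c_0\|f\|_\nu(L+G/W)\big)\le2e^{-L}$;*

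*(b) if $q\ge e^{-L}$, then $\|f\|_\nu\le CL\|f\|_P$.*

*Proof.* The measure $\nu$ is log-concave and equivalent to $P$. Both claims are trivial if $f$ vanishes almost surely. Otherwise, Markov's inequality and Fact A.1 bound the probability in (a) by

$$e^{-L}\,\mathbb E_P\big[e^{|f|/(c_0\|f\|_\nu)}e^{-G/W}\big]=e^{-L}q\,\mathbb E_\nu e^{|f|/(c_0\|f\|_\nu)}\le2e^{-L}.$$

For (b), Jensen's inequality and $\nu\le P/q$ give $\mathbb E_\nu|f|\le c_0\|f\|_P\log(2/q)$. The small-ball bound in Fact A.1 gives $\mathbb E_\nu|f|\ge\|f\|_\nu/(4c_0)$. ∎

The two estimators are controlled by the following lemma, proved in Appendix B. Write $\sigma_{ab}=\|Z_{ab}\|_{\nu_{ab}}$.

**Lemma 5.** *Condition on the earlier batches and on the number $N$ of records for the pair $a,b$. Suppose $q_{ab}\ge e^{-L}$ and $N\ge CsL$. With probability at least $1-4e^{-L}$,*

$$\|\hat Z_{ab}-Z_{ab}\|_{\nu_{ab}}\le CL^{3/2}\sqrt{s/N},\qquad\sigma_{ab}^2\le\hat\sigma_{ab}^2\le3\sigma_{ab}^2+CL^3\sqrt d/N.\tag{7}$$

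#### 4.2.2 Tracking the gaps

Call a nonfinal batch $m$ *successful* if every pair has $N\ge n_mq_{ab}/K^2$ records and satisfies (7). Define the distance between two arms by $\delta_{ab}=\|Z_{ab}\|_P\le2$.

**Lemma 6.** *Suppose batches $1,\dots,m$ are successful, where $m\ge0$. There is a set $\mathcal X_m$, determined by $\theta$ and these batches, with $P(\mathcal X_m^c)\le(KT)^{-4}$. On it, for all $a$ and $b$,*

$$|Z_{ab}|\le c_0L\delta_{ab},\qquad G_a^m\le2\,\mathrm{gap}_a.\tag{8}$$

*If $m\ge1$, the quantities of batch $m$ also satisfy, on $\mathcal X_m$,*

$$\mathrm{gap}_a\le2G_a^m+4\epsilon_{aa^*}\quad(a\ne a^*),\qquad|Z_{ab}|\,\mathbf 1_{\mathcal R_{ab}}\le2c_0L\hat\sigma_{ab}.\tag{9}$$

*In batch $m+1$, every $q_{ab}$ is at least $e^{-L}$. If that batch is nonfinal, it is successful with conditional probability at least $1-3K^2e^{-L}$.*

*Proof.* Let $\mathcal X_0$ be the set where the first bound in (8) holds for all pairs. For $m\ge1$, obtain $\mathcal X_m$ from $\mathcal X_{m-1}$ by removing, for each pair, the exceptional sets of Lemma 4(a) for $f=\hat Z_{ab}-Z_{ab}$ and for $f=Z_{ab}$. Then

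$$P(\mathcal X_m^c)\le(2m+1)K^2e^{-L}\le(KT)^{-4}.$$

We prove (8) and (9) by induction. The case $m=0$ is clear. In a successful batch, $N\ge B/(K^2W_{ab})$. For large $C_1$, (7) therefore gives $c_0\|\hat Z_{ab}-Z_{ab}\|_{\nu_{ab}}\le\epsilon_{ab}/L$. So on $\mathcal X_m$,

$$|\hat Z_{ab}-Z_{ab}|\le\epsilon_{ab}+\frac{\epsilon_{ab}}{LW_{ab}}G_{ab}^{m-1}\le\epsilon_{ab}+\tfrac12\max\{\mathrm{gap}_a,\mathrm{gap}_b\}.$$

Since $Z_{ba}=\mathrm{gap}_a-\mathrm{gap}_b$, it follows that

$$\hat Z_{ba}-\epsilon_{ab}\le\mathrm{gap}_a-\mathrm{gap}_b+\tfrac12\max\{\mathrm{gap}_a,\mathrm{gap}_b\}\le2\,\mathrm{gap}_a .$$

This proves (8). Taking $b=a^*$ in the error bound gives $G_a^m\ge\frac12\mathrm{gap}_a-2\epsilon_{aa^*}$, which is the first part of (9). The second part holds because $G_{ab}^{m-1}\le W_{ab}$ on $\mathcal R_{ab}$ and $\sigma_{ab}\le\hat\sigma_{ab}$.

Now consider batch $m+1$. By (8), $G^m_{ab}\le4c_0L$ on $\mathcal X_m$. At $W=4c_0L$, the left side of the equation in step 1 is thus at least $1\ge B/n_{m+1}$. Hence $W_{ab}\le4c_0L$, and

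$$n_{m+1}q_{ab}=B/W_{ab}\ge C_2K^2sL/(4c_0).$$

In particular, $q_{ab}\ge1/T\ge e^{-L}$. In a nonfinal batch, $N$ is binomial with mean at least $2n_{m+1}q_{ab}/K^2$. For large $C_2$, Chernoff's bound gives $N\ge n_{m+1}q_{ab}/K^2\ge CsL$ with probability at least $1-e^{-L}$. Lemma 5 and a union bound over pairs finish the proof. ∎

#### 4.2.3 Bounding the regret of one batch

**Lemma 7.** *If batches $1,\dots,m-1$ are successful, the conditional expected regret of each round of batch $m$ is at most $CK^2LB/n_m$.*

*Proof.* For $m=1$, the regret per round is at most $2\sqrt K$, and $B/n_1\ge1/2$.

Let $m\ge2$. Write $G=G^{m-1}$, and take $\epsilon,\hat\sigma,\mathcal R$ from batch $m-1$. Contexts outside $\mathcal X_{m-1}$ contribute at most $2\sqrt K(KT)^{-2}\le B/n_m$, by Cauchy–Schwarz.

On $\mathcal X_{m-1}$ we have $G_{a^*}=0$. Consider $a\ne a^*$. If $G_a>\epsilon_{aa^*}$, then (9) gives $\mathrm{gap}_a\le6G_a$. Otherwise the context lies in $\mathcal R_{aa^*}$, and (9) gives $\mathrm{gap}_a\le\min\{6\epsilon_{aa^*},2c_0L\hat\sigma_{aa^*}\}$. Thus

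$$\mathrm{gap}_{a_t}\le6G_{a_t}+6c_0L\sum_{a<b}\mathbf 1_{\mathcal R_{ab}}\min\{\epsilon_{ab},\hat\sigma_{ab}\}.$$

The sum has mean at most $K^2\rho_{m-1}\le2K^2B/n_m$, by step 5 and (6).

It remains to bound $G_{a_t}$ on $\mathcal X_{m-1}$. It is zero if the drawn pair is rejected, and at most $G_{ab}$ if the pair $a,b$ is accepted. For $u\ge0$ we have $ue^{-u}\le Le^{-u}+Le^{-L}$. With the temperatures of batch $m$, this gives

$$\mathbb E_P\big[G_{ab}e^{-G_{ab}/W_{ab}}\big]\le LW_{ab}(q_{ab}+e^{-L})\le2LB/n_m.\qquad∎$$

#### 4.2.4 Counting the slow batches

For $r\ge0$, join arms $a$ and $b$ when $\delta_{ab}\le r$. A *cluster* is a set of at least two arms that is a connected component for some $r$. Any two clusters are nested or disjoint, so there are at most $K-1$ clusters.

Write $\delta_S$ for the diameter of a set $S$ of arms. Every set $S'$ of at least two arms lies in a cluster $S$ with $\delta_S\le K\delta_{S'}$. Indeed, take the component containing $S'$ at $r=\delta_{S'}$.

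For a cluster $S$, put $h_S=\delta_S\,P(a^*\in S)$. This number does not change over time. Say that $S$ is *settled* in batch $m$ if

$$B/n_m\le\Lambda h_S,\qquad\Lambda=3C_3KL,$$

where $C_3\ge1$ is the universal constant in (10) below. Since the $n_m$ are nondecreasing, a settled cluster stays settled. Clusters appear only in the analysis.

**Lemma 8.** *If batches $1,\dots,m$ are successful, at least one of the following holds:*

*(i) $\rho_m\le CKL^{3/2}(\sqrt d/n_m)^{1/2}$;*

*(ii) $n_{m+1}=T$;*

*(iii) some cluster is unsettled in batch $m$ and settled in batch $m+1$.*

*Proof.* Fix a pair $a,b$. By (7) and Lemma 4(b),

$$\hat\sigma_{ab}\le C_3L\delta_{ab}+CKL^{3/2}\big(\sqrt d/(n_mq_{ab})\big)^{1/2}.\tag{10}$$

Together with (5), this gives

$$P(\mathcal R_{ab})\min\{\epsilon_{ab},\hat\sigma_{ab}\}\le CKL^{3/2}(\sqrt d/n_m)^{1/2}+\sum_{i\in[K]}V_i,$$

where $V_i=P(\mathcal R_{ab}\cap\{a^*=i\})\min\{\epsilon_{ab},C_3L\delta_{ab}\}$.

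Fix $i$, and choose a cluster $S\supseteq\{a,b,i\}$ with $\delta_S\le K\delta_{\{a,b,i\}}$. We always have $V_i\le C_3Lh_S$. We claim that

$$V_i\le CK^4L^7s/B\qquad\text{if $S$ is settled in batch $m$.}\tag{11}$$

To prove the claim, we first bound the temperatures inside $S$. Since $S$ is settled and $B\ge\Lambda$, we have $\delta_S>0$ and

$$P(a^*\in S)\ge\frac{B}{2\Lambda T}\ge2P(\mathcal X_{m-1}^c).$$

Put $W^*=6c_0L\Lambda\delta_S$, and let $a',b'$ be distinct arms in $S$. On $\mathcal X_{m-1}\cap\{a^*\in S\}$, (8) gives $G_{a'b'}^{m-1}\le2c_0L\delta_S\le W^*$. Therefore

$$W^*\,\mathbb E_Pe^{-G_{a'b'}^{m-1}/W^*}\ge\frac{W^*P(a^*\in S)}{2e}\ge\Lambda h_S\ge B/n_m .$$

By step 1, $W_{a'b'}\le W^*$. So every pair in $S$ has $\epsilon_{a'b'}\le\epsilon^*$, where

$$(\epsilon^*)^2=C_1^2K^2L^5sW^*/B\le CK^3L^7s\,\delta_S/B.$$

Next consider a context in $\mathcal R_{ab}\cap\{a^*=i\}\cap\mathcal X_m$. By (9), the gaps of $a$, $b$ and $i$ are all at most $6\epsilon^*$. Some fixed pair $a',b'$ among these arms has $\delta_{a'b'}\ge\delta_S/K$, and on this set $|Z_{a'b'}|\le6\epsilon^*$. By Fact A.1, the set has probability at most $6c_0K\epsilon^*/\delta_S$. Hence

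$$V_i\le6c_0K(\epsilon^*)^2/\delta_S+2C_3L\,P(\mathcal X_m^c).$$

Since $s/B\ge1/T$, this proves (11).

Summing over $i$ and maximizing over pairs gives

$$\rho_m\le CKL^{3/2}(\sqrt d/n_m)^{1/2}+\frac{CK^5L^7s}B+\frac\Lambda3\max_{S\text{ unsettled}}h_S,$$

where an empty maximum is zero. If $\rho_m=0$, then (ii) holds. Otherwise, one of the three terms is at least $\rho_m/3$.

- If it is the first, (i) holds.
- If it is the second, then $\rho_m\le B/T$ for large $C_2$, because $B^2\ge C_2^2K^5L^7sT$. So (ii) holds.
- If it is the third, then $\rho_m\le\Lambda h_S$ for some unsettled $S$. Either (ii) holds, or $B/n_{m+1}\le\rho_m\le\Lambda h_S$, which is (iii). ∎

#### 4.2.5 Proof of Theorem 2

Suppose the algorithm reaches batch $M$ after $M-1$ successful batches. We show that $n_M=T$, so that the last batch needs no extension.

Assume instead that $n_M<T$. Then $n_{m+1}\ge B/\rho_m$ for every $m<M$. By (6), for large $C_2$,

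$$n_{m+1}\ge\Psi\sqrt{n_m/s}.$$

Case (ii) of Lemma 8 never occurs. Case (iii) occurs at most once per cluster, and so for at most $J$ values of $m$. For every other $m$, case (i) and the last display give

$$n_{m+1}\ge\Psi\sqrt{n_m/\tau}.$$

Since $n_1\ge\Psi\ge B_0$, Lemma 1(b) yields $n_M\ge T$. This is a contradiction.

Thus a batch preceded only by successful batches has length at most $n_m$. By Lemma 7, it contributes expected regret at most $CK^2LB$. By Lemma 6, the probability that some batch fails is at most $3TK^2e^{-L}\le(KT)^{-4}$. Each round after a failure costs at most $2\sqrt K$ in conditional expectation. Therefore

$$\mathbb ER_T\le CMK^2LB+1\le CM(KL)^{9/2}\Psi .$$

For Model-P, let $x_{t,a}\in\mathbb R^{Kd}$ contain $x_t$ in its $a$-th block and zeros elsewhere, and stack the $\theta_a$. This is a Model-C instance that satisfies Assumptions 1–3, with dimension $Kd$ and sparsity $Ks$. The change multiplies $\Psi$ by at most $\sqrt K$ and $L$ by at most $2$. If $Ks>T$, the trivial bound $2\sqrt KT\le2K\sqrt{sT}$ suffices. ∎

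**Remark 2.** Suppose that, under Model-C, the arms' contexts are exchangeable. Then all $\delta_{ab}$ are equal and there is only one cluster. The algorithm and Theorem 2 can then use $\Psi$ evaluated at $K=2$. This includes the independent Gaussian contexts of Han et al. (2020). For fixed $K$ and $d=T^\alpha$, regret $\tilde O(\sqrt{dT})$ is achieved there with $2+\lceil\log_2(1/\alpha)\rceil$ dynamic batches.

## 5 Discussion

For log-concave contexts, the number of batches needed for online performance has two parts. One is set by the precision of signal detection. The other counts the scales on which the arms can differ. Our bounds identify both, but they leave several questions open.

**Unknown context law.** The algorithm uses $P$ to set temperatures, to whiten the distance estimator, and to evaluate $P(\mathcal R_{ab})$. This suits applications in which the population's features are available in advance. The greedy method of Ren and Zhou needs no such knowledge. We have not determined the minimax rate when $P$ must be learned.

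**Computation.** Step 3 uses best-subset regression, which is ordinary least squares when $s=d$. The algorithm also integrates against $P$. We make no claim of polynomial running time.

**Many arms.** The dependence of the exponent on $K$ is exact. The prefactors $2^{-J}$ and $K^5$ are not optimized.

## References

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* 12.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

Foster, D., Krishnamurthy, A. and Luo, H. (2019). Model selection for contextual bandits. *NeurIPS*.

Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.

Han, Y., Zhou, Z., Hu, Z., Blanchet, J., Glynn, P., Ye, Y. and Zhou, Z. (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.

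Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* 4.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Ma, C., Chen, K. and Scarlett, J. (2026). Batched kernelized bandits: refinements and extensions. arXiv:2603.12627.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* 44.

Ren, X., Jin, T. and Xu, P. (2024). Optimal batched linear bandits. arXiv:2406.04137.

Ren, Z. and Zhou, Z. (2024). Dynamic batch learning in high-dimensional sparse linear contextual bandits. *Management Science* 70(2), 1315–1342. arXiv:2008.11918.

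Ruan, Y., Yang, J. and Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.

Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research* 47.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics* 6.

Zhang, R., Hadiji, H. and Combes, R. (2025). Linear bandits on ellipsoids: minimax optimal algorithms. *COLT*.

Zhang, Z., Ji, X. and Zhou, Y. (2025). Almost optimal batch-regret tradeoff for batch linear contextual bandits. *ICLR*.

## Appendix A: Auxiliary Results

**Fact A.1** (Borell, 1974; Carbery and Wright, 2001). Log-concavity is preserved by linear maps and by reweighting with a log-concave function. There is a universal $c_0\ge1$ such that, for every log-concave probability measure $\nu$, every linear $f$ with $\|f\|_\nu>0$, and every $u>0$,

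$$\mathbb E_\nu e^{|f|/(c_0\|f\|_\nu)}\le2,\qquad\nu(|f|\le u)\le c_0u/\|f\|_\nu .$$

In particular, $(\mathbb E_\nu f^4)^{1/4}\le C\|f\|_\nu$.

**Fact A.2** (VC inequality; Vershynin, 2018, Section 8.3, with the bounded differences inequality). Consider a class of sets of VC dimension at most $V$, and $N$ i.i.d. samples. With probability at least $1-e^{-u}$, all empirical frequencies are within $C\sqrt{(V+u)/N}$ of the true probabilities.

**Fact A.3** (Gaussian integration). Let $A,A'$ be symmetric matrices of operator norm less than $1$. Let $\phi_A$ be the density of $\mathcal N(0,I+A)$. Then

$$\int\frac{\phi_A\phi_{A'}}{\phi_0}=\det(I-AA')^{-1/2}.$$

## Appendix B: Proof of Lemma 5

Write $\nu=\nu_{ab}$ and $\sigma=\sigma_{ab}$. Given $N$, the accepted contexts are i.i.d. from $\nu$. Let $\varsigma=\pm1$ be the fair coin, with $\varsigma=1$ when $a$ is played. Each record satisfies

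$$y=z^\top\theta+\varsigma\omega,\qquad\omega=\mu_a+\mu_b+2\xi,$$

and $\varsigma$ is independent of $(z,\omega)$.

**Regression error.** We use the small-ball method of Koltchinskii and Mendelson (2015). Let $\mathbf Z$ be the $N\times d$ design matrix.

For $v$ supported on a fixed set of at most $2s$ coordinates, the sets $\{z:|z^\top v|>u\}$ are unions of two half-spaces. They form a class of VC dimension at most $Cs$. At most $d^{2s}\le e^{sL}$ supports need to be considered. Since $N\ge CsL$, Fact A.2 shows that all empirical frequencies are within $1/4$ of their means, except with probability $e^{-L}$.

If $\|z^\top v\|_\nu>0$, Fact A.1 shows that $|z^\top v|>\|z^\top v\|_\nu/(2c_0)$ with $\nu$-probability at least $1/2$. Hence

$$\frac1N\|\mathbf Zv\|_2^2\ge\frac{\|z^\top v\|_\nu^2}{16c_0^2}\qquad\text{for all $2s$-sparse }v.\tag{12}$$

Next, $\nu\le e^LP$ gives $\nu(|\mu_a|>3c_0L)\le2e^{-2L}$, and likewise for $\mu_b$. Also $\mathbb P(|\xi|>2L)\le4e^{-2L}$. Since $N\le T$, all $|\omega_i|$ are at most $CL$, except with probability $e^{-L}$.

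Condition on such values of $(z_i,\omega_i)_{i\le N}$, and put $\zeta=(\varsigma_i\omega_i)_{i\le N}$. Let $\Pi_I$ be the projection onto the span of the columns of $\mathbf Z$ indexed by $I$. Optimality of $\hat\theta_{ab}$ gives

$$\|\mathbf Z(\hat\theta_{ab}-\theta)\|_2\le2\max_{|I|\le2s}\|\Pi_I\zeta\|_2 .$$

The unit sphere of each span has a $1/2$-net of size at most $5^{2s}$. By Hoeffding's inequality and a union bound, the maximum is at most $CL\sqrt{sL}$, except with probability $e^{-L}$. Combining this with (12) proves the first bound in (7).

**Distance estimate.** Let $w=y(\Sigma^\dagger)^{1/2}z$. Then $\mathbb Ew=\Sigma^{1/2}\theta$, so $\|\mathbb Ew\|_2^2=\sigma^2$.

Lemma 4(b), Fact A.1 and Assumption 3 give $(\mathbb Ey^4)^{1/4}\le CL$. For a unit vector $u$, the linear function $u^\top(\Sigma^\dagger)^{1/2}z$ has second moment at most $1$, and so has fourth moment at most $C$. By Cauchy–Schwarz, $\mathrm{Cov}(w)\preceq CL^2I$.

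Each group has at least $cN/L$ records. Thus $\Omega=\mathrm{Cov}(\bar w_1)\preceq\gamma I$, where $\gamma=CL^3/N$. The product $\bar w_1^\top\bar w_2$ has mean $\sigma^2$ and variance

$$2(\mathbb Ew)^\top\Omega\,(\mathbb Ew)+\mathrm{tr}(\Omega^2)\le2\sigma^2\gamma+d\gamma^2 .$$

By Chebyshev's inequality, with probability at least $3/4$ it differs from $\sigma^2$ by at most

$$2\sqrt{2\sigma^2\gamma+d\gamma^2}\le\sigma^2/2+6\gamma\sqrt d .$$

The $\lceil8L\rceil$ products are independent. By Hoeffding's inequality, their median satisfies the same bound except with probability $e^{-L}$. For a large enough $C_0$, we therefore have

$$|U-\sigma^2|\le\sigma^2/2+C_0L^3\sqrt d/N .$$

By (4), $\sigma^2\le\hat\sigma_{ab}^2\le3\sigma^2+4C_0L^3\sqrt d/N$. The four exceptional events have total probability at most $4e^{-L}$. ∎
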